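# Tractable Guarantees for Intractable Objectives in Robust Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for an uncertain MDP has a whole distribution of values, and the $k$-of-$N$ objectives of Chen and Bowling are summaries of that distribution that can be optimized efficiently. We ask whether an efficient algorithm can secure anything more. If some policy has a given value distribution, how much of it can be recovered? Under transition uncertainty, we show that matching its $k$-of-$N$ values is the best one can do, unless P = NP. A single short list of policies attains the best polynomial-time guarantee for every monotone Lipschitz objective at once. For an arbitrary percentile measure, the smallest achievable additive error is exactly the distance from its tail weights to their convex envelope. Under reward uncertainty the answer changes: the entire distribution can be recovered to any fixed accuracy. Assuming the Exponential Time Hypothesis, the smallest achievable error is then the mass of the measure's largest interior atom. For every bounded density that is not non-increasing, the best running time for error $\epsilon$ has exponent $\epsilon^{-2+o(1)}$.

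## 1 Introduction

A policy learned from limited data will be used in an environment whose parameters are only partly known. A treatment plan, for instance, may serve some patients well and others badly, and choosing a plan means choosing how to weigh these outcomes. One clinician may care about the worst fifth of patients. Another may prefer the median, or a mean that discards outliers at both ends.

Chen and Bowling [5] describe such preferences by a measure over percentiles. They give an efficient algorithm for the $k$-of-$N$ measures, which score a policy on the worst $k$ of $N$ sampled MDPs, and extend it to non-increasing, piecewise Lipschitz densities. This serves the first clinician. The second has two options: substitute a tractable objective, or look for an algorithm that exploits the true one. To our knowledge, it has not been asked whether the second option can ever give a better guarantee than the first.

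In this paper we answer that question in both settings of [5]. We suppose that a policy with a given value distribution exists, and determine what polynomial time can promise in its place. Under transition uncertainty, one can find a policy that is as good as *some averaging* of that distribution, and any prescribed averaging can be all that one is able to find. It follows that substitution is optimal, and we identify the substitute for every percentile measure. Under reward uncertainty, substitution can be far from optimal. We again find the exact approximation threshold of every measure, and for bounded densities we find the exponent of the running time. We close with examples.

## 2 Background

We first fix the model, then review earlier work and the hardness results that we use.

### 2.1 Uncertain MDPs and Percentile Measures

An **uncertain MDP** is a list of MDPs, called **scenarios**, with positive prior probabilities and common states, actions and horizon $H$. All numbers are rational, and $n$ is the input size, with $H$ written in unary. The agent takes $H$ actions. It observes states, but neither rewards nor the scenario. Policies may be randomized and history-dependent. We write $V^\pi$ for the expected return of $\pi$ as a function of the random scenario. Rewards lie in $[0,1/H]$, so $V^\pi\in[0,1]$ and errors are measured in the unit $H\Delta$ of [5].

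Under **transition uncertainty**, scenarios may differ in initial distributions, transitions and rewards, and $H$ is fixed. Under **reward uncertainty**, only rewards differ, and $H$ is part of the input. In both cases the vector $V^\pi$ is a linear function of a point in a polytope of polynomial description, from which a policy can be recovered. The point is the sequence form [15] in the first case and the occupancy measure in the second.

For a finitely valued $X\in[0,1]$, let $q_X(\eta)=\max\{y:\mathbb P(X\ge y)\ge1-\eta\}$ for $\eta<1$, and $q_X(1)=\max X$. Thus percentiles are counted from the bottom. A **percentile measure** is a probability measure $\mu$ on $[0,1]$, with objective $\rho_\mu(X)=\int q_X\,d\mu$. Its **tail weight** is $h(s)=\mu([1-s,1])$ for $s>0$, with $h(0)=0$. This function is non-decreasing, and right-continuous on $(0,1)$. For a bounded function $g$ on $[0,1]$, put

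$$\rho_g(X)=\int_0^1 g\big(\mathbb P(X>x)\big)\,dx. \tag{1}$$

Fubini's theorem gives $\rho_\mu=\rho_h$. We compare distributions in the Wasserstein distance

$$W(X,Y)=\int_{\mathbb R}|\mathbb P(X>x)-\mathbb P(Y>x)|\,dx\le\mathbb E|X-Y|.$$

By (1), $|\rho_g-\rho_{g'}|\le\sup|g-g'|$. Also, if $g$ is $B$-Lipschitz then $\rho_g$ is $B$-Lipschitz in $W$.

The **$k$-of-$N$ value** $\rho_{k,N}(X)$ is the expected average of the $k$ smallest of $N$ independent copies of $X$. The sum of the $k$ smallest of $z_1,\dots,z_N$ is $\max_t\{kt-\sum_j(t-z_j)^+\}$. Enumerating $N$-tuples of scenarios therefore lets us maximize or lower-bound $k$-of-$N$ values in a linear program of size $n^{O(N)}$.

The **threshold** of $\mu$ is the infimum of the additive errors with which $\rho_\mu(V^\pi)$ can be maximized in polynomial time. The algorithm may depend on $\mu$ and on the error.

### 2.2 Approaches to Intractable Objectives

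**Hardness Results.** Delage and Mannor [7] show that optimizing a single percentile is NP-hard. Chen and Bowling [5] conjecture that some form of their monotonicity condition is necessary for tractability. Kitamura et al. [14] prove hardness of approximate worst-case optimization over finitely many transition kernels in the discounted setting. These works do not determine how closely a given percentile measure can be approximated.

**Convex Substitutes.** Conditional Value-at-Risk (CVaR) is the tightest member of a standard family of convex substitutes for a percentile [17]. Replacing a weighting function by its convex envelope goes back to Myerson's ironing [16]. Pesenti, Wang and Wang [19] show that the envelope gives the exact worst case over sets of distributions closed under suitable averaging, and Proposition 1 below is a finite form of their idea. Jin et al. [13] develop solution methods for non-convex weights. Our concern is whether the envelope is optimal among all efficient algorithms, in the way that Raghavendra's relaxation is for constraint satisfaction under the Unique Games Conjecture [20].

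**Sparse Approximation.** The closest algorithmic work is mixture selection [6], which corresponds to one-state MDPs. It gives an $n^{O(\epsilon^{-2}\log(1/\epsilon))}$ scheme for objectives such as the interquartile mean, and hardness results for particular objectives. Our algorithm for reward uncertainty uses the same sampling argument, due to Maurey, with a linear program around each sample as in Barman [3]. Our main contribution in that setting is a pair of matching lower bounds that hold for each individual measure.

### 2.3 Label Cover

A **label cover** instance is a bipartite multigraph with $m$ edges, a left alphabet $\Sigma$, a right alphabet $\Lambda$, and a map $\phi_e:\Sigma\to\Lambda$ on each edge. Its value is the largest fraction of edges on which a labeling of the vertices has $\phi_e(\text{left label})=\text{right label}$. The problem $\mathrm{Gap}(\gamma)$ is to distinguish value 1 from value at most $\gamma$. We use three known facts. Here ETH is the Exponential Time Hypothesis and $f$ is any computable function.

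- **(L1)** For every $\gamma>0$, $\mathrm{Gap}(\gamma)$ is NP-hard with alphabets of constant size [2, 22].
- **(L2)** Under ETH there is a $\gamma_0<1$ such that, for every $\zeta>0$, $\mathrm{Gap}(\gamma_0)$ has no $f(m)\,n^{O(m^{1-\zeta})}$ algorithm [12].
- **(L3)** Under ETH, for every $\gamma>0$, $\mathrm{Gap}(\gamma)$ has no $f(m)\,n^{O(1)}$ algorithm.

The result of [12] is stated for binary constraint problems with linearly many constraints. To obtain (L2), put the constraints on the left, labeled by their satisfying pairs, and the variables on the right. Fact (L3) follows from (L2) by Rao's alphabet-independent parallel repetition theorem [21].

Let $\pi$ assign a distribution over $\Sigma$ to each left vertex. Given an edge $e$, choose a uniform edge $e'$ with the same right endpoint, and draw a label $a$ from $\pi$ at the left endpoint of $e'$. Let $p_e$ be the distribution of $\phi_{e'}(a)$. The **agreement** of $\pi$ is

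$$\operatorname{ag}(\pi)=\frac1m\sum_e\sum_{\ell\in\Lambda}p_e(\ell)^2 .$$

A satisfying labeling has agreement 1. Conversely, giving each right vertex its most likely label satisfies an expected fraction $\frac1m\sum_e\max_\ell p_e(\ell)\ge\operatorname{ag}(\pi)$ of the edges. So agreement never exceeds the value.

Each of our reductions shows that policies of agreement 1 beat all policies of agreement at most $\gamma$ by some margin. An algorithm with a smaller error then solves $\mathrm{Gap}(\gamma)$: we run it and test whether its output has agreement above $\gamma$.

## 3 Averagings and Ironed Measures

A **profile** is a finitely supported distribution on $[0,1]$ with rational values and probabilities. A profile $Y$ is an **averaging** of a profile $X$ if the two have a rational coupling with $\mathbb E[X\mid Y]=Y$.

Let $b=\mu(\{1\})=h(0+)$. Define $\bar h$ on $(0,1]$ as the greatest convex function below $h$ there, and set $\bar h(0)=0$. Equivalently, $\bar h(t)$ is the infimum of the heights at $t$ of the chords of $h$ with endpoints $0<s\le t\le s'\le1$. Since $b\le\bar h\le h$ on $(0,1]$, we have $\bar h(0+)=b$ and $\bar h$ is non-decreasing. Also $\bar h(1)=1$. So $\bar h$ is the tail weight of a percentile measure $\bar\mu$, which we call the **ironed measure**. It consists of a non-increasing density and possible atoms at 0 and 1.

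Our two thresholds will be

$$D(\mu)=\sup_s\big(h(s)-\bar h(s)\big),\qquad \alpha(\mu)=\max_{0<\eta<1}\mu(\{\eta\}).$$

By (1), $\rho_\mu-D(\mu)\le\rho_{\bar\mu}\le\rho_\mu$. Averaging can bring the objective of any profile down to its ironed objective.

**Proposition 1.** *For every $\mu$, profile $X$ and $\epsilon>0$, there are an averaging $Y$ of $X$ and a $\tau>0$ with the following property. Every finitely valued $V\in[0,1]$ with $W(V,Y)\le\tau^2$ and $\max V\le\max X$ satisfies $\rho_\mu(V)\le\rho_{\bar\mu}(X)+\epsilon$.*

*Proof.* Let $g(0)=0$ and $g=h-b$ elsewhere. Then $g$ is right-continuous on $[0,1)$, and $\rho_\mu(V)=b\max V+\rho_g(V)$.

The function $\mathbb P(X>x)$ takes finitely many values $t\in(0,1)$, all rational. For each of them, choose a chord of $g$ whose height at $t$ is below $\bar h(t)-b+\epsilon/2$. By right-continuity its endpoints can be taken rational. Let $g_0$ be the lower convex hull of the points $(s,g(s))$, where $s$ ranges over these endpoints together with 0 and 1. Since $g_0$ lies below the chosen chords,

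$$b\max X+\rho_{g_0}(X)\le\rho_{\bar\mu}(X)+\epsilon/2. \tag{2}$$

Let $0=s_0<\dots<s_r=1$ be the breakpoints of $g_0$, at which $g_0=g$. Write $X=Q(U)$ with $U$ uniform on $[0,1]$ and $Q$ non-increasing. When $U\in(s_{j-1},s_j]$, let $Y$ be the mean $y_j$ of $Q$ on that interval. Then $Y$ is an averaging of $X$, the $y_j$ are non-increasing, and

$$\rho_g(Y)=\sum_j y_j\big(g(s_j)-g(s_{j-1})\big)=\int_0^1Q(u)g_0'(u)\,du=\rho_{g_0}(X).$$

If $W(V,Y)\le\tau^2$, then $\mathbb P(V>x)\le\mathbb P(Y>x-\tau)+\tau$ for all $x$. Otherwise the two tails would differ by more than $\tau$ throughout $[x-\tau,x]$. Hence

$$\rho_g(V)\le\tau+\int_0^1g\big(\min\{1,\mathbb P(Y>x)+\tau\}\big)\,dx.$$

By right-continuity this is at most $\rho_g(Y)+\epsilon/2$ for small $\tau$. Adding $b\max V\le b\max X$ and using (2) finishes the proof. $\square$

## 4 Transition Uncertainty

Our first theorem says that polynomial time recovers a profile up to averaging, and no more accurately than that.

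**Theorem 1.** *Fix $H\ge1$ and $\epsilon>0$, and consider transition uncertainty.*

*(a) A polynomial-time algorithm lists a number of policies bounded in terms of $\epsilon$ alone, with the following property. Whenever some policy has value profile $X$, there are a listed policy $\pi$ and an averaging $Y$ of $X$ that can be coupled so that $\mathbb E(Y-V^\pi)^+\le\epsilon$.*

*(b) For every profile $X$ and every averaging $Y$ of $X$, it is NP-hard to distinguish instances in which some policy has value profile $X$ from instances in which every policy has $W(V^\pi,Y)\le\epsilon$ and $\max V^\pi\le\max X$.*

To interpret this, let $\Phi$ be any objective on distributions that is monotone and 1-Lipschitz in $W$. Let $\bar\Phi(X)$ be its infimum over the averagings of $X$. If a policy with profile $X$ exists, then by (a) some listed policy has

$$\Phi(V^\pi)\ge\Phi(\max\{V^\pi,Y\})-\epsilon\ge\bar\Phi(X)-\epsilon.$$

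By (b), guaranteeing any constant above $\bar\Phi(X)$ is NP-hard. The list is therefore optimal for every such objective and every profile, although it is computed without knowing either.

### 4.1 Matching $k$-of-$N$ Values

The list is an approximate Pareto set [18] for the $k$-of-$N$ values, which act as dominance constraints in the sense of [8].

*Proof of Theorem 1(a).* Take $\epsilon$ rational, and choose $N$ with $2/N+1/\sqrt N\le\epsilon$. For each $c\in\{0,1/N,\dots,1\}^N$, solve the linear program requiring $\rho_{k,N}(V^\pi)\ge c_k$ for all $k$. List one solution if there is one. Rounding down the values of $X$ shows that some listed $V=V^\pi$ has $\rho_{k,N}(V)\ge\rho_{k,N}(X)-1/N$ for all $k$.

Put $C_X(\eta)=\int_0^\eta q_X$, a convex 1-Lipschitz function. For $k<N$, Proposition 1 of [5] says that the $k$-of-$N$ density at $\eta$ is proportional to $\mathbb P(T>\eta)$, where $T\sim\mathrm{Beta}(k,N-k)$. This $T$ has mean $k/N$ and variance at most $1/(4N)$. Hence $\frac kN\rho_{k,N}(X)=\mathbb E\,C_X(T)$, and

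$$\Big|\tfrac kN\rho_{k,N}(X)-C_X(k/N)\Big|\le\frac1{2\sqrt N}.$$

For $k=N$ the left side is zero. The same bounds hold for $V$. Since $C_V-C_X$ is 1-Lipschitz, we get $C_V\ge C_X-\epsilon$ on all of $[0,1]$.

Let $V'=\max\{V,z\}$, where $z=1$ if $\mathbb E(1-V)\le\epsilon$, and otherwise $z$ is the rational number with $\mathbb E(V'-V)=\epsilon$. We claim that $C_{V'}\ge C_X$. This is clear if $z=1$. Otherwise let $t=\mathbb P(V<z)$. On $[t,1]$ we have $C_{V'}=C_V+\epsilon\ge C_X$. On $[0,t]$ the function $C_{V'}$ is linear, $C_X$ is convex, and the inequality holds at both ends.

The inequality $C_{V'}\ge C_X$ is second-order stochastic dominance. It is equivalent to the existence of a coupling with $\mathbb E[X\mid V']\le V'$ [10, Section 2.4]. Such couplings form a rational polytope, so we may take a rational one. Then $Y=\mathbb E[X\mid V']$ is an averaging of $X$. It is a function of $V'$ with $Y\le V'$, so $\mathbb E(Y-V)^+\le\epsilon$. $\square$

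### 4.2 Hiding a Profile

We attach independent random rewards to the right labels, much as Feige [9] attaches partitions to them. A consistent policy collects one of these rewards. An inconsistent policy collects an average of many.

*Proof of Theorem 1(b).* Take an instance from (L1) with $\gamma\le\epsilon^2$, and first let $H=1$. The states are the left vertices and the actions are $\Sigma$. A scenario is a triple $(e,y,\xi)$. Here $e$ is a uniform edge, and $y$ is an independent draw of $Y$. Given these, the numbers $\xi(\ell)$ for $\ell\in\Lambda$ are independent draws of $X$ conditioned on $Y=y$. There are $O(m)$ scenarios.

In this scenario, choose a uniform edge $e'$ sharing the right endpoint of $e$, and start at its left endpoint $u$. The reward of action $a$ at $u$ is the conditional mean of $\xi(\phi_{e'}(a))$ given $u$, or zero if $u$ cannot occur. Thus

$$V^\pi=\sum_\ell p_e(\ell)\,\xi(\ell)\le\max X .$$

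If $\operatorname{ag}(\pi)=1$, each $p_e$ is a point mass and $V^\pi$ has profile $X$. If $\operatorname{ag}(\pi)\le\gamma$, we use that the $\xi(\ell)$ are conditionally independent with mean $y$:

$$\mathbb E(V^\pi-y)^2=\operatorname{ag}(\pi)\,\mathbb E\operatorname{Var}(X\mid Y)\le\gamma.$$

Hence $W(V^\pi,Y)\le\epsilon$. For general $H$, move after the first action to an absorbing state $(u,a)$, and pay the same reward in $H$ equal parts. $\square$

### 4.3 The Threshold of a Percentile Measure

Percentile objectives need not be continuous in $W$, but the same conclusion holds for all of them.

**Theorem 2.** *Fix $\mu$, $H\ge1$ and $\epsilon>0$, and consider transition uncertainty.*

*(a) A policy with $\rho_\mu(V^\pi)\ge\max_{\pi'}\rho_{\bar\mu}(V^{\pi'})-\epsilon$ can be found in polynomial time.*

*(b) For every profile $X$, it is NP-hard to find a policy with $\rho_\mu(V^\pi)>\rho_{\bar\mu}(X)+\epsilon$, given that a policy with profile $X$ exists.*

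*Consequently, unless P = NP, the threshold of $\mu$ is exactly $D(\mu)$.*

*Proof.* For (a), write $\rho_{\bar\mu}(V)=b\max V+\rho_g(V)+c\min V$. Here $c\ge0$, and $g$ is continuous, convex and non-decreasing with $g(0)=0$. Put $w_j=g(j/N)-g((j-1)/N)$. The Bernstein polynomials

$$g_N(s)=\sum_{j=1}^Nw_j\,\mathbb P\big(\mathrm{Bin}(N,s)\ge j\big)$$

converge uniformly to $g$. By (1), $\rho_{g_N}(V)$ puts weight $w_j$ on the expected $j$th largest of $N$ copies of $V$. Since $0\le w_1\le\dots\le w_N$, it is a non-negative combination of $k$-of-$N$ values.

Taking $N$ large and rounding the coefficients to rationals gives an objective within $\epsilon/2$ of $\rho_{\bar\mu}$. We maximize it by solving one linear program per scenario, with that scenario's value in place of $\max V$. Part (a) follows because $\rho_\mu\ge\rho_{\bar\mu}$.

For (b), apply the reduction of Section 4.2 to the averaging from Proposition 1, with accuracy $\tau^2$.

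By (a), the threshold is at most $D(\mu)$. If $X$ is Bernoulli with rational mean $t$, then $\rho_\mu(X)-\rho_{\bar\mu}(X)=h(t)-\bar h(t)$. By right-continuity these differences have supremum $D(\mu)$, so (b) gives the reverse inequality. $\square$

The threshold vanishes exactly when $\mu$ consists of a non-increasing density and atoms at 0 and 1. This boundary case is a form of the conjecture in [5].

**Known Rewards and Two Actions.** The reduction can be made to use only these features and a common start state. Move from the start to $u$, and let the agent spell $a$ in $d=\lceil\log_2|\Sigma|\rceil$ steps. Then use the old reward as the probability of entering an absorbing state that pays $1/H$ per step, with all other rewards zero. Values are multiplied by $1-(d+1)/H$. The threshold for this restricted class therefore tends to $D(\mu)$ as the fixed horizon grows.

## 5 Reward Uncertainty

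In Section 4.2, different scenarios visit different small parts of the state space. With known transitions this cannot happen, and averaging can be avoided altogether.

**Theorem 3.** *Under reward uncertainty, for each integer $r\ge1$, one can list policies in time $n^{O(r^2)}$ so that every policy $\pi^*$ has a listed $\pi$ with*

$$\mathbb E|V^\pi-V^{\pi^*}|\le\tfrac1r,\qquad \min V^\pi\ge\min V^{\pi^*}-\tfrac1r,\qquad \max V^\pi\ge\max V^{\pi^*}-\tfrac1r .$$

*Proof.* The state-action pair visited by $\pi^*$ at a uniformly random step has the same distribution in every scenario. Draw $r^2$ independent pairs from it. In each scenario, let $Z$ be $H$ times their average reward. Over the draws, this has mean $V^{\pi^*}$ and variance at most $1/(4r^2)$. So some sequence of pairs has $\mathbb E|Z-V^{\pi^*}|\le1/(2r)$.

Enumerate all sequences, all scenarios $i$, and all $c,c'\in\{0,1/r,\dots,1\}$. For each choice, use a linear program to seek a policy with $\mathbb E|V^\pi-Z|\le1/(2r)$, value at least $c$ in every scenario, and value at least $c'$ in scenario $i$. List one if it exists. Now take the good sequence, the best scenario for $\pi^*$, and the minimum and maximum of $V^{\pi^*}$ rounded down. That program is feasible, and any solution has the required properties. $\square$

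### 5.1 A Hashed Reduction

For the lower bounds, every scenario must reward all edges at once. Independent rewards for all labels would require too many scenarios, so we hash the labels, as in color-coding [1].

Given a label cover instance, an integer $r$ and a rational bias $\beta$, the **coin instance** has $H=1$ and the same states and actions as before. Choose a uniform edge $e$, then a uniform edge $e'$ sharing its right endpoint, and start at the left endpoint $u$ of $e'$. This distribution is the same in all scenarios.

A scenario consists of a hash function $\psi:\Lambda\to\{1,\dots,r\}$ and independent Bernoulli($\beta$) coins $\xi(e,i)$, one for each edge and each $i\le r$. We draw $\psi$ independently of the coins, from a family of size $\mathrm{poly}(|\Lambda|,r)$ in which distinct labels collide with probability at most $1/r$ [4]. The reward of $a$ at $u$ is the conditional mean of $\xi(e,\psi(\phi_{e'}(a)))$ given $u$. There are $2^{mr}\mathrm{poly}(|\Lambda|,r)$ scenarios, and the value of $\pi$ is

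$$U^\pi=\sum_{e,i}w(e,i)\,\xi(e,i),\qquad w(e,i)=\frac1m\sum_{\ell:\,\psi(\ell)=i}p_e(\ell).$$

The weights sum to 1 and are at most $1/m$. Expanding the squares gives

$$m\sum_{e,i}w(e,i)^2=\operatorname{ag}(\pi)+K,\qquad K\ge0,\quad \mathbb E_\psi K\le1/r, \tag{3}$$

where $K$ collects the terms from colliding labels.

To **pad** the instance to a window $[s,s']$, give its scenarios total probability $s'-s$. Add a scenario with all rewards 1 and probability $s$, and one with all rewards 0 and probability $1-s'$, omitting either if its probability is zero. For $x\in[0,1)$, the padded instance has

$$\mathbb P(V^\pi>x)=s+(s'-s)\,\mathbb P(U^\pi>x). \tag{4}$$

### 5.2 Measures with Atoms

**Theorem 4.** *Assuming ETH, the threshold of every percentile measure $\mu$ under reward uncertainty is exactly $\alpha(\mu)$. The upper bound is unconditional.*

*Proof.* Write $\alpha=\alpha(\mu)$, and let $g$ be the tail weight of the restriction of $\mu$ to $(0,1)$. Fix $\epsilon>0$. For some $\omega>0$, every interval of length $\omega$ has restricted mass at most $\alpha+\epsilon$. Otherwise a sequence of shrinking intervals would accumulate at an atom heavier than $\alpha$.

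Let $\tilde g(s)$ be the mean of $g$ on $[s-\omega,s]$, with $g=0$ on negative arguments. Then $\tilde g$ is Lipschitz and $g-\alpha-\epsilon\le\tilde g\le g$. So

$$\Phi(V)=\mu(\{1\})\max V+\rho_{\tilde g}(V)+\mu(\{0\})\min V$$

lies between $\rho_\mu-\alpha-\epsilon$ and $\rho_\mu$. For a large constant $r$, the list of Theorem 3 contains an $\epsilon$-maximizer of $\Phi$. A finite table of rationals suffices to evaluate $\Phi$ within $\epsilon$. The listed policy with the best evaluation has error at most $\alpha+4\epsilon$.

For the lower bound, suppose $\mu(\{1-t\})=\alpha>0$ with $0<t<1$. Fix a rational $\beta\in(0,\alpha/2)$ and a rational $\gamma\in(0,1)$ with $e^{-\beta^2/\gamma}\le\beta/4$. Given an instance of $\mathrm{Gap}(\gamma)$, put $\theta=\beta^m$. Build the coin instance with bias $\beta$ and $r=\lceil4/(\gamma\theta)\rceil$.

If $\operatorname{ag}(\pi)=1$, then $U^\pi$ is the average of $m$ coins, so $\mathbb P(U^\pi=1)=\theta$. Suppose instead that $\operatorname{ag}(\pi)\le\gamma$. By (3) and Markov's inequality, $\mathbb P(K>\gamma)\le\theta/4$. When $K\le\gamma$ we have $\sum w^2\le2\gamma/m$, and Hoeffding's inequality gives

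$$\mathbb P(U^\pi>2\beta\mid\psi)\le e^{-m\beta^2/\gamma}\le\theta/4.$$

Hence $\mathbb P(U^\pi>2\beta)\le\theta/2$.

Fix a rational $\lambda$ with $0<\lambda<\min\{t,1-t\}$. Some multiple $s$ of $\lambda\theta/2$ lies in $[t-\lambda\theta,\ t-\lambda\theta/2)$. Pad to $[s,s+\lambda]$. By (4), a policy of agreement 1 has $\mathbb P(V^\pi>x)\ge t$ for all $x<1$, so its objective is at least $h(t)$. A policy of agreement at most $\gamma$ has $\mathbb P(V^\pi>x)<t$ for all $x\ge2\beta$. Its objective is therefore at most $2\beta+h(t-)=2\beta+h(t)-\alpha$.

We need not compute the correct $s$. We can try every multiple of $\lambda\theta/2$ in $[0,1-\lambda]$ and test the agreement of each output. A polynomial-time algorithm with error below $\alpha-2\beta$ would thus solve $\mathrm{Gap}(\gamma)$ in time $f(m)n^{O(1)}$, contrary to (L3). Letting $\beta\to0$ completes the proof. $\square$

### 5.3 Measures with Bounded Density

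Atomless measures have threshold zero. For non-increasing, piecewise Lipschitz densities, the running time in [5] is polynomial in $1/\epsilon$. Any departure from monotonicity moves $1/\epsilon^2$ into the exponent.

**Theorem 5.** *Let $\mu$ have a density bounded by $B$, and consider reward uncertainty with $0<\epsilon<1$.*

*(a) Error $\epsilon$ is achievable in time $n^{O(B^2/\epsilon^2)}$, given evaluations of $h$ to accuracy $\epsilon/3$.*

*(b) If $D(\mu)>0$ and ETH holds, then for no $\zeta>0$ and computable $f$ is error $\epsilon$ achievable in time $f(\epsilon)\,n^{O(\epsilon^{-2+\zeta})}$.*

*Proof.* Part (a) is Theorem 3 with $r=\lceil3B/\epsilon\rceil$, since $h$ is $B$-Lipschitz.

For (b), $h$ is continuous and not convex, so it rises above one of its chords. Let $(s,s')$ be a maximal subinterval on which it is strictly above that chord. The function

$$d(t)=h\big(s+(s'-s)t\big)-(1-t)h(s)-t\,h(s')$$

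is $2B$-Lipschitz, vanishes at 0 and 1, and is positive between them. For an integrable real random variable $T$, define

$$J(T)=\int_{\mathbb R}d\big(\mathbb P(T>x)\big)\,dx.$$

This is finite because $|d(t)|\le2B\min\{t,1-t\}$. It is $2B$-Lipschitz in $W$, and $J(\sigma T+c)=\sigma J(T)$ for $\sigma\ge0$. For a standard normal $G$ we have $J(G)>0$. By dominated convergence, this last inequality survives moving $s$ and $s'$ to nearby rationals in $[0,1]$, which we now do.

Given an instance of $\mathrm{Gap}(\gamma_0)$, build the coin instance with $\beta=1/2$ and $r=m$, and pad it to $[s,s']$. Since $\mathbb E\,U^\pi=1/2$, equations (1) and (4) give

$$\rho_\mu(V^\pi)=\frac{h(s)+h(s')}2+\frac{J(T)}{2\sqrt m},\qquad T=2\sqrt m\,\big(U^\pi-\tfrac12\big).$$

Given $\psi$, the variable $T$ is a sum of independent signs with coefficients $c_j\in[0,1/\sqrt m]$. By (3), its variance is $\sigma^2=\operatorname{ag}(\pi)+K$. The mean central limit theorem [11] bounds the distance $W$ from such a sum to $\sigma G$ by $\sum_jc_j^3/\sigma^2$, which is at most $1/\sqrt m$. Moreover,

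$$\mathbb E_\psi\big|\sigma-\sqrt{\operatorname{ag}(\pi)}\big|\le\mathbb E_\psi\sqrt K\le1/\sqrt m.$$

Averaging over $\psi$ gives $W\big(T,\sqrt{\operatorname{ag}(\pi)}\,G\big)\le2/\sqrt m$. Therefore

$$\left|\rho_\mu(V^\pi)-\frac{h(s)+h(s')}2-\frac{J(G)}2\sqrt{\frac{\operatorname{ag}(\pi)}m}\right|\le\frac{2B}m .$$

For large $m$, agreement 1 thus beats agreement at most $\gamma_0$ by at least $c_\mu/\sqrt m$, where $c_\mu>0$ is a constant. We can make $m$ large enough by duplicating every edge a constant number of times. Taking $\epsilon=\Theta(1/\sqrt m)$ below this margin, the supposed algorithm solves $\mathrm{Gap}(\gamma_0)$ in time $f'(m)\,n^{O(m^{1-\zeta/2})}$. This contradicts (L2). $\square$

**The Unit of Error.** These results measure error relative to $H$ times the range of a single reward, and for long horizons that choice matters. A policy could visit the left vertices of Section 4.2 in a fixed order, with each reward scaled by that vertex's initial probability in the scenario. Values are unchanged and only rewards are uncertain. So if we assume only that total returns lie in $[0,1]$, and let $H$ grow, the threshold is again $D(\mu)$.

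## 6 Examples

The table applies Theorems 2 and 4 to several objectives.

| Objective | Ironed objective | Transition threshold | Reward threshold |
|---|---|---|---|
| Percentile $\eta\in(0,1)$ | CVaR at level $\eta$ | $1$ | $1$ |
| Mean of percentiles in $[u,v]$, $u<v$ | CVaR at level $v$ | $u/v$ | $0$ |
| Better of two sampled MDPs | Expected value | $1/4$ | $0$ |
| Median of three sampled MDPs | See below | $1/8$ | $0$ |
| Mixture of worst and best case | Unchanged | $0$ | $0$ |

In the second row, $\bar h(s)=(s-1+v)^+/v$ and the largest gap is at $s=1-u$. A clinician who wants the interquartile mean should therefore optimize CVaR at level $3/4$ when transitions are uncertain. This loses at most a third of the range, and no efficient method can promise less. If only rewards are uncertain, the loss can be made arbitrarily small.

For the median of three, $h(s)=3s^2-2s^3$. Its envelope follows $h$ up to $s=1/4$ and then continues with slope $9/8$. The largest gap is $27/32-23/32$, at $s=3/4$.

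Theorem 2 also describes what is gained by relaxing a percentile. Suppose some policy has value 1 on all but a rational fraction $\eta$ of scenarios, and we settle for a good percentile $\eta'\in(\eta,1)$. Optimizing expected value achieves $1-\eta/\eta'$, by Markov's inequality. That number is the CVaR at level $\eta'$ of the Bernoulli profile with mean $1-\eta$, so guaranteeing any larger constant is NP-hard.

## 7 Conclusion

We have determined the approximation threshold of every percentile measure in both settings studied by Chen and Bowling. Under transition uncertainty, their $k$-of-$N$ values capture everything that polynomial time can guarantee for monotone Lipschitz objectives. Under reward uncertainty, only interior atoms prevent an arbitrarily good approximation, and a bounded density that is not non-increasing requires an exponent nearly quadratic in $1/\epsilon$. Our hard priors strongly couple the parameters of different states. The corresponding thresholds for priors that are independent across states are not determined by these arguments.
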